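# Optimal sample complexity of entropy-regularized inverse reinforcement learning from feature expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse reinforcement learning (IRL) with linear rewards often summarizes the expert by its feature expectation. For entropy-regularized IRL with a generative model, Renard, Schlaginhaufen, Ni, and Kamgarpour state two sample bounds: $O(\varepsilon^{-2})$ to find a reward that makes the expert $\varepsilon$-optimal, and $O(\varepsilon^{-4})$ to reproduce its policy within total variation $\varepsilon$. We determine how far these rates can be improved. For every feature map outside two degenerate families, the minimax sample complexities are $\Theta(\varepsilon^{-p/2})$ and $\Theta(\varepsilon^{-p})$ with $p\in\{2,3,4\}$. The exponent is governed by a critical discount factor $\gamma_c$, given explicitly by the features. Above $\gamma_c$, neither rate can be improved. Below it, both improve quadratically. The exponent $3$ occurs, and only at $\gamma_c$.

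## 1 Introduction

IRL seeks a reward that explains an expert's behavior in a Markov decision process (MDP). When rewards are linear in known features, the min-max formulation of IRL depends on the expert through a single vector, its discounted feature expectation [2, 3]. If the dynamics are unknown, the learner must sample transitions to interpret this vector.

The authors of [1] study this problem with entropy regularization. They state an $O(\varepsilon^{-2})$ sample bound for the expert's suboptimality and convert it, by Pinsker's inequality, into an $O(\varepsilon^{-4})$ bound for the policy. Since the model has finitely many parameters, one might expect $\varepsilon^{-2}$ samples to suffice for the policy as well.

Whether they do depends on the features and the discount factor. Suppose a reward in the class lies at distance $\varepsilon$ from a potential shaping term. It then moves the policy by about $\varepsilon$, but may move the feature expectation by only $\varepsilon^2$. A change of size $\varepsilon^2$ in the dynamics can hide this effect. We characterize when this happens and how many samples it takes to detect the change.

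### 1.1 Related work

For known dynamics, the authors of [4] prove an $O(1/N)$ excess risk for min-max IRL from $N$ demonstrations, and a local lower bound that matches it under deterministic dynamics. Their upper bound requires a positive definite Hessian, and its constants depend on that Hessian. The authors of [5] obtain fast rates under unknown dynamics for a different objective, whose reward penalty uses more than the expert's feature expectation. The effect of a fixed error in the dynamics is studied in [6].

The lower bounds of [7, 8] concern the set of feasible rewards in unregularized MDPs. To our knowledge, no lower bound matching the rates of [1] has been published.

Rewards that share a regularized optimal policy differ by potential shaping [9, 10]. Rank conditions for identifying linear rewards under *given* dynamics appear in [11, 12]. We ask when a condition of this type fails for *some* dynamics, and what the failure costs.

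Three of our ideas are classical: a Hellinger modulus of continuity controls minimax rates [13], singular information can produce $n^{-1/4}$ rates [14], and polyhedral systems satisfy linear error bounds [15].

### 1.2 Contributions

We prove matching upper and lower bounds, without logarithmic gaps, for learners that receive the exact feature expectation and query a generative model adaptively.

| Discount factor | Expert is $\varepsilon$-optimal | Policy is $\varepsilon$-close |
|---|---|---|
| $\gamma<\gamma_c$ | $\Theta(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-2})$ |
| $\gamma=\gamma_c$ | $\Theta(\varepsilon^{-3/2})$ or $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-3})$ or $\Theta(\varepsilon^{-4})$ |
| $\gamma>\gamma_c$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4})$ |

We give a formula for $\gamma_c$ and an exact criterion for the middle row. One feature on two states already exhibits all three exponents. For state-only rewards $\gamma_c=0$, so the rates of [1] are optimal at every discount factor.

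## 2 Background

### 2.1 Notation

There are $S\ge2$ states and $A\ge2$ actions, and $z=(s,a)$ denotes a pair. A *kernel* is a row-stochastic $SA\times S$ matrix. It is *positive* if all its entries are. We write $\|\cdot\|$ for the entrywise $\ell_1$-norm, $\operatorname{dist}$ for the associated distance, $x^\pm$ for positive and negative parts, and $\mathbf 1$ for an all-ones vector. For kernels $P,P'$ and $v\in\mathbb R^S$, let
$$
\operatorname{Var}_P(v)=\sum_z\operatorname{Var}_{s'\sim P(\cdot|z)}[v(s')],\qquad
h(P,P')^2=\sum_{z,s'}\Big(\sqrt{P(s'|z)}-\sqrt{P'(s'|z)}\Big)^2 .
$$
Constants hidden in $\lesssim$, $\asymp$, $O$ and $\Theta$ depend only on the fixed data $S,A,\nu_0,\gamma,\tau,\phi$ introduced next.

### 2.2 Markov decision processes

Fix a discount factor $\gamma\in(0,1)$, a temperature $\tau>0$, and an initial distribution $\nu_0$ with full support. Full support implies both exploration assumptions of [1]. The value of a policy $\pi$ under kernel $P$ and reward $r$ is
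$$
J^\pi_{P,r}=\mathbb E_{P,\pi}\sum_{i\ge0}\gamma^i\big(r(s_i,a_i)-\tau\log\pi(a_i|s_i)\big).
$$
Let $J^*_{P,r}$ be the optimal value, $\pi_{P,r}$ the optimal policy, and $\mu_{P,r}$ its normalized discounted state-action occupancy measure.

Define $(Ev)(s,a)=v(s)$ and $B_P=E-\gamma P$. The map $B_P$ is injective, its image consists of the shaping terms, and $B_P\mathbf 1=(1-\gamma)\mathbf 1$. A positive policy $\pi$ equals $\pi_{P,r}$ if and only if
$$
r=\tau\log\pi+B_PV \tag{1}
$$
for some $V$, which is then the optimal value function [10, Theorem 1]. A positive vector $\mu$ is the occupancy measure under $P$ of its conditional policy if and only if [16]
$$
B_P^\top\mu=(1-\gamma)\nu_0. \tag{2}
$$

### 2.3 Problem statement

As in [1], fix features $\phi(z)\in\mathbb R^k$ and the class $\mathcal R=\{r_w=\langle w,\phi\rangle:\|w\|\le1\}$. An *instance* is a pair $(P,r)$ with $P$ any kernel and $r\in\mathcal R$. Its expert is $\pi^E=\pi_{P,r}$, with feature expectation
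$$
\sigma^E=\sigma(P,r):=\frac1{1-\gamma}\sum_z\mu_{P,r}(z)\phi(z).
$$

A *learner* knows the fixed data and $\sigma^E$. It adaptively chooses pairs $z$, observes samples from $P(\cdot|z)$, and returns $\hat r\in\mathcal R$. The algorithm of [1], supplied with the exact feature expectation, is such a learner. The two error criteria are
$$
\operatorname{gap}(\hat r)=J^*_{P,\hat r}-J^{\pi^E}_{P,\hat r},\qquad
\operatorname{err}(\hat r)=\max_s\|\pi^E(\cdot|s)-\pi_{P,\hat r}(\cdot|s)\|_{\rm TV}.
$$
Let $n_{\rm gap}(\varepsilon)$ be the infimum of the worst-case expected sample count over learners with $\mathbb E\operatorname{gap}\le\varepsilon$ on every instance. Define $n_{\rm TV}(\varepsilon)$ in the same way using $\operatorname{err}$.

Put $U=\operatorname{span}\{\mathbf 1,\phi_1,\dots,\phi_k\}$ and $d=\dim U-1$. Two instances share a feature expectation exactly when their occupancy measures differ by an element of $U^\perp$. Adding a constant to a reward changes neither policies nor errors, so every sufficiently small element of $U$ can serve as the reward of an instance.

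A policy has $S(A-1)$ degrees of freedom. We call the class *narrow* if $d\le S(A-1)$ and *wide* otherwise.

## 3 Proposed algorithm

The following estimator shows that our lower bounds are tight.

**Algorithm 1.** Query every pair $m$ times and form the empirical kernel $\hat P$.

- For a narrow class, set $P'=\hat P$ and return the reward $\hat r=r_w\in\mathcal R$ minimizing $J^*_{\hat P,r_w}-\langle w,\sigma^E\rangle$.
- For a wide class, find an instance $(P',\hat r)$ minimizing $h(P',\hat P)$ subject to $\sigma(P',\hat r)=\sigma^E$, and return $\hat r$.

The second feasible set is compact and contains the true instance $(P,r)$. Write $\mu=\mu_{P,r}$ and $\mu'=\mu_{P',\hat r}$. Then
$$
\langle\hat r-r,\mu'-\mu\rangle\le0,\qquad\text{and for wide classes }\ \mu'-\mu\in U^\perp. \tag{3}
$$
For narrow classes this is first-order optimality, because $\nabla_wJ^*_{P,r_w}=\sigma(P,r_w)$.

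In both cases $h(P,P')\le2h(P,\hat P)$. Bounding the squared Hellinger distance by the $\chi^2$-divergence in each row gives
$$
\mathbb E\,h(P,P')^2\le4S^2A/m. \tag{4}
$$

We do not rely on the upper bounds of [1]. Their policy improvement lemma treats the value estimation error as centered under the updated policy, although that policy depends on the error.

## 4 Sample complexity analysis

Section 4.1 defines the exponent, and Section 4.2 derives the main theorem from two lemmas. Section 4.3 constructs the hard instances above the threshold and gives examples.

### 4.1 The critical discount factor

For a kernel $P$, define
$$
K(P)=\{v:B_Pv\in U\},\qquad Z(P)=\{\xi\in U^\perp:B_P^\top\xi=0\}.
$$
The first space contains the potentials whose shaping terms the features can express. The second contains the changes of occupancy that the features cannot detect. Since $Z(P)=(U+\operatorname{im}B_P)^\perp$,
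$$
\dim Z(P)=S(A-1)-d+\dim K(P)-1. \tag{5}
$$

We call $P$ *singular* if $K(P)$ contains a nonconstant vector and $Z(P)\ne\{0\}$. By (5), the first condition suffices for narrow classes and the second suffices for wide ones. A singular kernel is *noisy* if $\operatorname{Var}_P(v)>0$ for some $v\in K(P)$.

For a reward $r$, let
$$
\operatorname{osc}(r)=\max_{s,a,b}\big(r(s,a)-r(s,b)\big),\qquad
\operatorname{sep}(r)=\max_s\min_ar(s,a)-\min_s\max_ar(s,a).
$$
Thus $\operatorname{sep}(r)>0$ when the worst action in one state pays more than the best action in another. With the convention $\inf\emptyset=1$, set
$$
\gamma_c=\begin{cases}
\inf\Big\{\dfrac{\operatorname{osc}(r)}{\operatorname{osc}(r)+\operatorname{sep}(r)}:r\in U,\ \operatorname{sep}(r)>0\Big\}&\text{for narrow classes},\\[3mm]
\inf\big\{\|E^\top\xi\|/\|\xi\|:0\ne\xi\in U^\perp\big\}&\text{for wide classes}.
\end{cases}
$$

**Lemma 4.1.** *A singular kernel exists if and only if $\gamma\ge\gamma_c$. If $\gamma>\gamma_c$, a positive singular kernel exists.*

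The proof is in Appendix A.1. The exponent is
$$
p=\begin{cases}2&\text{if }\gamma<\gamma_c,\\ 3&\text{if }\gamma=\gamma_c\text{ and no singular kernel is noisy},\\ 4&\text{otherwise}.\end{cases}
$$

### 4.2 Reward and policy convergence

The lower bounds require one assumption.

**Assumption 4.2.** *$U\ne\mathbb R^{SA}$, and the multiset $\{\phi(s,a)\}_a$ is not the same in all states.*

In the excluded cases the dynamics are not needed. If $U=\mathbb R^{SA}$, then $\sigma^E$ reveals $\pi^E$, and $\tau\log\pi^E$ explains it exactly, though this reward may lie outside $\mathcal R$. If the multisets coincide, optimal value functions are constant, and neither $\pi_{P,r}$ nor $\sigma(P,r)$ depends on $P$.

**Theorem 4.3.** *Under Assumption 4.2, as $\varepsilon\to0$,*
$$
n_{\rm gap}(\varepsilon)=\Theta(\varepsilon^{-p/2}),\qquad n_{\rm TV}(\varepsilon)=\Theta(\varepsilon^{-p}).
$$
*Algorithm 1 attains both upper bounds, even without the assumption.*

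The upper bounds come from a stability estimate, proved in Appendix A.2.

**Lemma 4.4 (Stability).** *Any two instances $(P,r)$ and $(P',\hat r)$ satisfying (3) obey $\|\mu'-\mu\|\lesssim h(P,P')^{2/p}$.*

The lower bounds come from instances that are hard to distinguish and have no common solution.

**Lemma 4.5 (Hard instances).** *Under Assumption 4.2, there is an integer $\ell$ such that, for all small $t>0$, some instances $(P_j,r_j)$, $0\le j\le\ell$, share a feature expectation and satisfy*
$$
\max_{j,z}\operatorname{KL}\big(P_j(\cdot|z)\,\|\,P_0(\cdot|z)\big)\lesssim t^p,\qquad
\min_{\hat r\in\mathcal R}\max_j\operatorname{err}_j(\hat r)\gtrsim t,
$$
*where $\operatorname{err}_j$ is the error on instance $j$.*

We prove this lemma in Section 4.3 for $\gamma>\gamma_c$, and in Appendices A.3 and A.4 for the other cases.

*Proof of Theorem 4.3.* For Algorithm 1, write $h=h(P,P')$. Then
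$$
\operatorname{err}(\hat r)\le\|\pi_{P,r}-\pi_{P',\hat r}\|+\|\pi_{P',\hat r}-\pi_{P,\hat r}\|
\overset{(i)}{\lesssim}\|\mu'-\mu\|+h\overset{(ii)}{\lesssim}h^{2/p},
$$
where $(i)$ uses Lemmas B.1 and B.3, and $(ii)$ uses Lemma 4.4 and the boundedness of $h$. Jensen's inequality and (4) give $\mathbb E\operatorname{err}^2\lesssim m^{-2/p}$. Since $\operatorname{gap}\asymp\operatorname{err}^2$ by Lemma B.1, both upper bounds follow.

Now consider a learner using at most $n$ samples in expectation, and let $\mathbb P_j$ be its law on instance $j$ of Lemma 4.5. For a constant $c>0$, the events $\mathcal E_j=\{\operatorname{err}_j(\hat r)\ge ct\}$ cover all outcomes. Hence $\mathbb P_0(\mathcal E_j)\ge1/(\ell+1)$ for some $j$.

The learner receives the same $\sigma^E$ on all these instances. By the chain rule for adaptive sampling [17, Lemma 1], the divergence between its output laws is at most $n$ times the largest row divergence. Pinsker's inequality gives
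$$
\mathbb P_j(\mathcal E_j)\ge\frac1{\ell+1}-O\big(\sqrt{nt^p}\big).
$$
Take $t$ to be a small multiple of $(n+1)^{-1/p}$. On instance $j$ we obtain $\mathbb E\operatorname{err}\gtrsim(n+1)^{-1/p}$, and hence $\mathbb E\operatorname{gap}\gtrsim(n+1)^{-2/p}$. ∎

### 4.3 Hard instances and examples

Optimal policies are Lipschitz in the kernel (Lemma B.1). For two instances with experts $\pi_0,\pi_1$, the second inequality of Lemma 4.5 therefore follows from
$$
\|\pi_1-\pi_0\|\gtrsim t\quad\text{and}\quad\|P_1-P_0\|\lesssim t^2. \tag{6}
$$

*Proof of Lemma 4.5 for $\gamma>\gamma_c$.* Take a positive singular kernel $\bar P$, a small nonconstant $v\in K(\bar P)$, and $0\ne\xi\in Z(\bar P)$. Set $r_0=0$ and $r_1=B_{\bar P}v$.

Let $\mu_0$ be the occupancy measure of the uniform policy $\pi_0$ under $\bar P$, and put $\mu_1=\mu_0+t\xi$. For small $t$, this vector is positive and satisfies (2) under $\bar P$. By Lemma B.1, its conditional policy $\pi_1$ has $\|\pi_1-\pi_0\|\asymp t$. Thus $g:=\tau\log(\pi_1/\pi_0)=O(t)$.

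Choose $q\in\mathbb R^S$ with $\langle q,\mathbf 1\rangle=0$ and $\gamma\langle q,v\rangle=1$, and define
$$
P_j=\bar P+\big(g-\langle\mu_j,g\rangle\mathbf 1\big)q^\top,\qquad j=0,1.
$$
For small $t$ these are kernels with entries bounded away from zero. Since $(P_j-\bar P)^\top\mu_j=0$, the measure $\mu_j$ satisfies (2) under $P_j$. Moreover,
$$
r_1=B_{P_1}v+g-\langle\mu_1,g\rangle\mathbf 1 .
$$
Constants lie in $\operatorname{im}B_{P_1}$, so (1) shows that $\pi_1$ is the expert of $(P_1,r_1)$. The expert of $(P_0,0)$ is $\pi_0$.

The feature expectations agree because $\xi\in U^\perp$. Finally, $P_1-P_0=-t\langle\xi,g\rangle\mathbf 1q^\top=O(t^2)$. This gives (6) and row divergences $O(t^4)$. ∎

The construction withstands additional information about the expert.

**Corollary 4.6.** *The lower bounds with $p=4$ persist in each of the following settings.*

1. *The class is narrow, $\gamma>\gamma_c$, and the learner also receives the expert's expectations of any $S(A-1)-d$ further fixed features.*
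2. *The features are nonconstant and depend only on the state, $\gamma$ is arbitrary, and the learner also receives any number of the expert's state trajectories.*

*Proof.* For 1, (5) gives $\dim Z(\bar P)>S(A-1)-d$, so $\xi$ can be chosen orthogonal to the further features.

For 2, take $\bar P=\mathbf 1\nu_0^\top$, a small nonconstant $v$ with $Ev\in U$, and $\xi(s,a)=\nu_0(s)b(a)$, where $b\ne0$ sums to zero. Then $v\in K(\bar P)$ and $\xi\in Z(\bar P)$. Both $\pi_j$ and $g$ depend only on the action, so $\sum_a\pi_j(a|s)P_j(\cdot|s,a)=\nu_0$. In both instances, the expert's states are independent draws from $\nu_0$. ∎

For state-only features, part 2 covers the algorithm of [1] with any number and length of demonstrations. At the other extreme, suppose some action has the same features in every state. Then the class is narrow and $\operatorname{sep}\le0$ on $U$, so $p=2$ for every $\gamma$. The next example lies between these extremes.

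**Proposition 4.7.** *Let states and actions be $\{0,1\}$, and let $\phi(s,a)=s-\beta a$ with $0<\beta<1$. Then $p=2,3,4$ for $\gamma<\beta$, $\gamma=\beta$, $\gamma>\beta$, respectively. Adding the action $a=1/2$ changes the exponent at $\gamma=\beta$ to $4$.*

*Proof.* The class is narrow, with $\operatorname{osc}(\pm\phi)=\beta$ and $\operatorname{sep}(\pm\phi)=1-\beta$. Hence $\gamma_c=\beta$.

At $\gamma=\beta$, a kernel is singular exactly when $s-\gamma P(1|s,a)=\alpha(s-\gamma a)+c$ for some $\alpha,c$. In that case
$$
P(1|0,1)-P(1|0,0)=\alpha,\qquad P(1|1,1)-P(1|0,0)=\alpha+(1-\alpha)/\gamma .
$$
Both differences are at most $1$, which forces $\alpha=1$ and $P(1|s,a)=a$. This kernel is deterministic, so $p=3$. With the extra action, $\gamma_c$ is unchanged and the kernel $P(1|s,a)=a$ is noisy. ∎

## 5 Discussion and conclusion

For learners that see the expert through its feature expectation, the rates of [1] are optimal exactly when a noisy singular kernel exists. This holds for every discount factor above $\gamma_c$. In that regime, a faster method needs further information about the expert or further assumptions on the dynamics.

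Our bounds are tight in $\varepsilon$ for fixed problem data, and we have not tracked the constants. The upper bounds assume a realizable expert and an exact feature expectation. They use a model-based estimator, which we do not claim is computationally efficient for wide classes. The lower bounds do not cover learners that use full state-action demonstrations. A natural next question is whether a single-loop model-free method attains the exponent $3$.

## A Proof of main lemmas

### A.1 Proof of Lemma 4.1

**Necessity.** Let $P$ be singular. For a narrow class, take $v\in K(P)$ with $\min v=0$ and $\max v=1$, and put $r=B_Pv$. Then $r(s,a)\in[v(s)-\gamma,v(s)]$. Hence $\operatorname{osc}(r)\le\gamma$ and $\operatorname{sep}(r)\ge1-\gamma$, so $\gamma_c\le\gamma$.

For a wide class, any nonzero $\xi\in Z(P)$ satisfies $\|E^\top\xi\|=\gamma\|P^\top\xi\|\le\gamma\|\xi\|$, so again $\gamma_c\le\gamma$.

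**Sufficiency for $\gamma>\gamma_c$.** For a narrow class, choose $r\in U$ whose ratio in the definition of $\gamma_c$ is at most $\gamma$. Shift and scale it so that $\min_s\max_ar=0$, attained at $s_-$, and $\max_s\min_ar=1-\gamma$, attained at $s_+\ne s_-$. Then $\operatorname{osc}(r)\le\gamma$, so we can choose
$$
v(s)\in\big[\max_ar(s,a),\ \gamma+\min_ar(s,a)\big]\subseteq[0,1],\qquad v(s_-)=0,\quad v(s_+)=1.
$$
The vector $y=(Ev-r)/\gamma$ has entries in $[0,1]$. Let $P$ send $z$ to $s_+$ with probability $y(z)$ and to $s_-$ otherwise. Then $B_Pv=r$, so $P$ is singular.

For a wide class, choose $\xi\in U^\perp$ with $\|\xi\|=2$ such that $x=E^\top\xi$ has $\|x\|\le2\gamma$. Both $\xi$ and $x$ sum to zero. Define
$$
P(\cdot|z)=\frac{x^{\pm}}\gamma+\Big(1-\frac{\|x\|}{2\gamma}\Big)\nu_0, \tag{7}
$$
using $x^+$ when $\xi(z)>0$ and $x^-$ otherwise. Then $\gamma P^\top\xi=x$, so $\xi\in Z(P)$ and $P$ is singular.

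**Positivity.** Let $\gamma_c<\gamma'<\gamma$, and let $P$ be singular at discount $\gamma'$. The kernel $\bar P=(\gamma'/\gamma)P+(1-\gamma'/\gamma)\mathbf 1\nu_0^\top$ is positive, and
$$
E-\gamma\bar P=E-\gamma'P-(\gamma-\gamma')\mathbf 1\nu_0^\top .
$$
Since $\mathbf 1\in U$, the spaces $K$ and $Z$ are unchanged, so $\bar P$ is singular at discount $\gamma$.

**The case $\gamma=\gamma_c$.** Take singular kernels at discounts decreasing to $\gamma_c$, together with unit vectors $v\in K\cap\mathbf 1^\perp$ and $\xi\in Z$. A convergent subsequence yields a singular kernel at $\gamma_c$. ∎

### A.2 Proof of Lemma 4.4

Let $(\pi,V)$ and $(\pi',V')$ be the optimal policies and value functions of the two instances. Put
$$
D=P'-P,\quad h=h(P,P'),\quad v=V'-V,\quad\xi=\mu'-\mu,\quad e=\|\xi\|.
$$
The vectors $v$ and $V'$ are bounded. We may assume $e>Ch$ for a large constant $C$, since otherwise the claim holds. Lemma B.1 then gives $\|\pi'-\pi\|\asymp e$.

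Subtracting (1) and (2) for the two instances yields
$$
\hat r-r=\tau\log(\pi'/\pi)+B_Pv-\gamma DV',\qquad B_P^\top\xi=\gamma D^\top\mu'. \tag{8}
$$
The first identity implies
$$
\operatorname{dist}(B_Pv,U)\lesssim e. \tag{9}
$$
Pairing it with $\xi$ gives
$$
e^2\overset{(i)}{\lesssim}\tau\langle\log(\pi'/\pi),\xi\rangle
\overset{(ii)}{\le}\gamma\langle\xi,DV'\rangle-\gamma\langle\mu',Dv\rangle
\overset{(iii)}{\lesssim}eh+h\sqrt{\operatorname{Var}_P(v)}+h^2 .
$$
For $(i)$, the inner product is the sum of the two occupancy-weighted KL divergences between $\pi$ and $\pi'$, so Pinsker's inequality applies. Step $(ii)$ uses (3) and (8), and $(iii)$ uses Lemma B.3. For large $C$, we conclude that
$$
e^4\lesssim h^2\operatorname{Var}_P(v). \tag{10}
$$

**Case $p=4$.** The claim follows from (10), since $v$ is bounded.

**Case $p=2$.** For a narrow class, $K(P)=\mathbb R\mathbf 1$ for every kernel. Compactness and (9) give $\operatorname{dist}(v,\mathbb R\mathbf 1)\lesssim e$. Thus $\operatorname{Var}_P(v)\lesssim e^2$, and (10) gives $e\lesssim h$.

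For a wide class, $Z(P)=\{0\}$ for every kernel, and $\xi\in U^\perp$. Compactness and (8) give $e\lesssim\|B_P^\top\xi\|\lesssim h$.

**Case $p=3$.** Put $\eta=h/e<1/C$. It suffices to prove
$$
\operatorname{Var}_P(v)\lesssim e+\eta^2. \tag{11}
$$
Indeed, (10) then gives $e^4\lesssim h^2e+h^4/e^2$, which implies $e^3\lesssim h^2$.

For a narrow class, every kernel with a nonconstant vector in $K$ is singular and hence not noisy. So Lemma B.5 applies to the set of all kernels, and (9) gives (11). For a wide class, we first show that $P$ is close to a face on which Lemma B.5 applies.

*Step 1: faces of singular kernels.* On $X=\{\zeta\in U^\perp:\|\zeta\|=2\}$, let $\delta(\zeta)=\|E^\top\zeta\|-2\gamma$. Since $\gamma=\gamma_c$, this function is nonnegative and has a nonempty zero set $X_0$.

Fix $\zeta_*\in X_0$ and put $x_*=E^\top\zeta_*$. Formula (7) gives a singular kernel $P_*$ with rows $x_*^\pm/\gamma$. If some entry $\zeta_*(z)$ were zero, replacing row $z$ by $\nu_0$ would give a noisy singular kernel. By compactness, all entries of vectors in $X_0$ are therefore bounded away from zero.

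Let $F_*$ be the set of kernels that vanish wherever $P_*$ does. Since $P_*$ is not noisy, each $u\in K(P_*)$ is constant on the support of every row. Thus $K(\tilde P)\supseteq K(P_*)$ for all $\tilde P\in F_*$. By (5), each such $\tilde P$ is singular, and hence not noisy. So Lemma B.5 applies to $F_*$. There are finitely many faces, so its constant is uniform.

*Step 2: $P$ is within $O(\eta^2)$ of such a face.* Let $\zeta=2\xi/e\in X$ and $x=E^\top\zeta$, and let $\zeta_*$ be a nearest point of $X_0$. Lemma B.4 and (8) give
$$
\|\zeta-\zeta_*\|\lesssim\delta(\zeta)\le\|B_P^\top\zeta\|\lesssim\eta .
$$
For large $C$, the entries of $\zeta$ have the same signs as those of $\zeta_*$ and are bounded away from zero.

For a set $T$ of states, write $x(T)=\sum_{s\in T}x(s)$ and
$$
\lambda(T)=\sum_z\big(\zeta^+(z)P(T^c|z)+\zeta^-(z)P(T|z)\big).
$$
Then $\operatorname{Var}_P(\mathbf 1_T)\lesssim\lambda(T)$. Using (8), Lemma B.3 and $e\le2$, we get
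$$
x(T)-\gamma+\gamma\lambda(T)=\langle\mathbf 1_T,B_P^\top\zeta\rangle
=\frac{2\gamma}e\langle\mu',D\mathbf 1_T\rangle\le O\big(\eta\sqrt{\lambda(T)}+\eta^2\big).
$$
By Young's inequality,
$$
x(T)-\gamma+\tfrac\gamma2\lambda(T)\le O(\eta^2). \tag{12}
$$

For $T=\{x>0\}$ we have $x(T)-\gamma=\delta(\zeta)/2$. So (12) improves the earlier estimate to $\|\zeta-\zeta_*\|\lesssim\eta^2$.

Next take $T=\{x_*>0\}$ and $T=\{x_*\ge0\}$. Both sets have $x_*(T)=\gamma$, so $x(T)\ge\gamma-O(\eta^2)$, and (12) gives $\lambda(T)\lesssim\eta^2$. Hence rows with $\zeta_*(z)>0$ put mass $O(\eta^2)$ outside $\{x_*>0\}$, and the other rows put mass $O(\eta^2)$ outside $\{x_*<0\}$. Therefore $\|P-\tilde P\|\lesssim\eta^2$ for some $\tilde P\in F_*$.

*Step 3: conclusion.* By Lemma B.5 and (9),
$$
\operatorname{Var}_P(v)\lesssim\operatorname{Var}_{\tilde P}(v)+\eta^2\lesssim\operatorname{dist}(B_{\tilde P}v,U)+\eta^2\lesssim e+\eta^2,
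$$
which is (11). ∎

### A.3 Proof of Lemma 4.5 for $\gamma=\gamma_c$

Singular kernels may now have zero entries, so we must control the support of the perturbation. Take a singular $\bar P$, a small nonconstant $v\in K:=K(\bar P)$, and $0\ne\xi\in Z(\bar P)$. Write $\bar B=B_{\bar P}$ and $r=\bar Bv$. Both $(\bar P,r)$ and $(\bar P,0)$ have the uniform expert, whose occupancy measure we denote by $\bar\mu$.

Given nonempty sets of states $\mathcal S_z$, let $\mathcal T$ be the space of matrices whose row $z$ sums to zero and is supported on $\mathcal S_z$. Let $K_0$ consist of the vectors in $K$ that are constant on each $\mathcal S_z$. Suppose that a matrix $G$ satisfies
$$
GK_0=\{0\},\qquad\langle\xi,Gv\rangle\ne0. \tag{13}
$$

**Claim.** *For small $t$, there are $D_t\in\mathcal T$ of size $O(t^2)$ and $\rho_t\in U$ of size $O(t)$ such that*
$$
(P_1,r_1)=(\bar P+tG,\ r),\qquad(P_0,r_0)=(\bar P+tG+D_t,\ \rho_t)
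$$
*share a feature expectation and satisfy (6).*

Here we use the smooth extension in Lemma B.1. Nonnegativity of the matrices is checked afterwards.

*Proof of the claim.* Decompose $K=K_0\oplus K_1$ and $U=\bar BK\oplus U_1$, so that $U_1\cap\operatorname{im}\bar B=\{0\}$.

Map each $D\in\mathcal T$ to the functional $u\mapsto\langle\bar\mu,Du\rangle$ on $K_1$. This map is onto the dual of $K_1$, because a vector annihilated by all these functionals is constant on each $\mathcal S_z$. Choose a subspace $\mathcal T_1\subseteq\mathcal T$ on which it is bijective.

For $(D,\rho)\in\mathcal T_1\times U_1$, define
$$
\Psi(t,D,\rho)=\mu_{\bar P+tG+D,\rho}-\mu_{\bar P+tG,r}.
$$
It vanishes at the origin, and we need $\Psi\in U^\perp$. By (2), for all $u$,
$$
\langle\Psi,\bar Bu\rangle=\gamma\langle\mu_{\bar P+tG+D,\rho},Du\rangle+\gamma t\langle\Psi,Gu\rangle. \tag{14}
$$
This is identically zero for $u\in K_0$. For $u\in K_1$, its differential at the origin is $\gamma\langle\bar\mu,\dot Du\rangle$, which is invertible in $\dot D$ and does not involve $\dot t$ or $\dot\rho$. The restriction of $\Psi$ to $U_1$ has invertible derivative in $\rho$ by Lemma B.2(b).

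The Jacobian in $(D,\rho)$ is thus block triangular and invertible. The implicit function theorem gives a smooth solution $(D_t,\rho_t)$ through the origin. Differentiating (14) along it gives $\dot D_0=0$, so $D_t=O(t^2)$.

It remains to separate the experts $\pi_1$ and $\pi_0$. At $t=0$, their value functions are $v$ and $0$ up to constants. Since $\xi\perp U+\operatorname{im}\bar B$, identity (15) below gives
$$
\frac d{dt}\Big|_{t=0}\big\langle\xi,\tau\log(\pi_1/\pi_0)\big\rangle=\gamma\langle\xi,Gv\rangle\ne0.
$$
This proves (6) and the claim.

**Case $p=3$.** Let every $\mathcal S_z$ be the whole state space, so $K_0=\mathbb R\mathbf 1$. The affine function $P\mapsto\langle\xi,Pv\rangle$ is nonconstant on kernels. We can therefore choose a positive kernel $P^\circ$ such that $G=P^\circ-\bar P$ satisfies (13). All entries of $P_0$ and $P_1$ are $\gtrsim t$, and they differ by $O(t^2)$. Bounding KL by $\chi^2$ gives row divergences $O(t^3)$.

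**Case $p=4$.** Choose $\bar P$ and $v$ so that $v$ has positive variance in some row $z_0$.

- If $\xi(z_0)\ne0$, let $\mathcal S_z$ be the support of row $z$ of $\bar P$. Choose $G\in\mathcal T$ supported on row $z_0$ with $Gv\ne0$.
- If $\xi(z_0)=0$, first replace row $z_0$ by a positive distribution with the same mean of $v$. This is possible because that mean lies strictly between $\min v$ and $\max v$. The replacement preserves $v\in K(\bar P)$ and $\xi\in Z(\bar P)$. Let $\mathcal S_z$ be the new row supports. Then $K_0=\mathbb R\mathbf 1$, and we choose $G=P^\circ-\bar P$ as before.

In both cases (13) holds, $P_1$ is a kernel for small $t>0$, and $D_t$ changes only entries that are bounded away from zero. So $P_0$ is a kernel, and the row divergences are $O(t^4)$. ∎

### A.4 Proof of Lemma 4.5 for $\gamma<\gamma_c$

We construct instances whose kernels lie within $O(t)$ of a positive kernel $P_0=\bar P$. Their row divergences are then $O(t^2)$. If the second inequality of the lemma failed, there would be a sequence $t\to0$ and rewards $\hat r_t\to\hat r$ in $\mathcal R$ with error $o(t)$ on every instance. We rule this out.

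**Narrow classes.** We first find a positive $\bar P$, a reward $\bar r=r_{\bar w}$ with $\|\bar w\|<1$, and a matrix $D$ with zero row sums such that $\partial_P\sigma(\bar P,\bar r)[D]\ne0$.

Suppose there were none. Then $\nabla_wJ^*_{P,r_w}$ would be the same for all positive $P$ when $\|w\|<1$. So would $J^*_{P,r_w}$, because its value at $w=0$ does not depend on $P$. For $P=\mathbf 1q^\top$, however,
$$
J^*_{P,r_w}=\langle\nu_0,L_w\rangle+\frac\gamma{1-\gamma}\langle q,L_w\rangle,\qquad L_w(s)=\tau\log\sum_ae^{\langle w,\phi(s,a)\rangle/\tau}.
$$
Thus $L_w$ would be constant in $s$ for all small $w$. Linear independence of distinct exponentials would make the multisets $\{\phi(s,a)\}_a$ equal, contrary to Assumption 4.2.

No kernel is singular, so $U\cap\operatorname{im}B_{\bar P}=\mathbb R\mathbf 1$. By Lemma B.2(b), the implicit function theorem applies on a complement of the constants in $U$. It gives $r_t\in\mathcal R$ with $\sigma(\bar P+tD,r_t)=\sigma(\bar P,\bar r)$. Our instances are $(\bar P,\bar r)$ and $(\bar P+tD,r_t)$.

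The limit $\hat r$ induces the same policy as $\bar r$ under $\bar P$, so the two differ by a constant. Errors $o(t)$ also imply $\sigma(\bar P+tD,\hat r_t)-\sigma(\bar P,\hat r_t)=o(t)$. Dividing by $t$ and passing to the limit contradicts the choice of $D$.

**Wide classes.** Here $U+\operatorname{im}B_P=\mathbb R^{SA}$ for every kernel. By compactness, we can write $\tau\log(A\pi)=r-B_Pu$ with $r\in U$ and $\|r\|\lesssim\|\log(A\pi)\|$. By (1), every policy in a fixed open neighborhood of the uniform policy is therefore an expert under every kernel.

By Assumption 4.2 there is a nonzero $\xi\in U^\perp$. Choose $\bar\pi$ in this neighborhood so that, for some $s$, the vector $\xi(s,\cdot)$ is not a multiple of $\bar\pi(\cdot|s)$. Let $\bar\mu$ be its occupancy measure under a positive kernel $\bar P$. The conditional policy of $\bar\mu+t\xi$ then has nonzero derivative at $t=0$.

Let $D_1,\dots,D_{\ell-1}$ be a basis of $\mathcal D=\{D:D\mathbf 1=0,\ D^\top\bar\mu=0\}$, and put $G=\mathbf 1(B_{\bar P}^\top\xi)^\top/\gamma$. Note that $G\mathbf 1=0$. The kernel-occupancy pairs
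$$
(\bar P,\bar\mu),\qquad(\bar P+tD_j,\bar\mu)\quad(1\le j<\ell),\qquad(\bar P+tG,\bar\mu+t\xi)
$$
all satisfy (2). For small $t$, they define instances with a common feature expectation.

Let $\hat V$ be the optimal value function of $(\bar P,\hat r)$. Errors $o(t)$ on the first $\ell$ instances force the derivative of $P\mapsto\pi_{P,\hat r}$ at $\bar P$ to vanish on $\mathcal D$. By Lemma B.2(a), $D\hat V\in\operatorname{im}B_{\bar P}$ for all $D\in\mathcal D$.

If $\hat V$ were nonconstant, the matrices $yq^\top$ with $y\perp\bar\mu$, $q\perp\mathbf 1$ and $\langle q,\hat V\rangle=1$ would give $\bar\mu^\perp\subseteq\operatorname{im}B_{\bar P}$. This is impossible because $SA-1>S$. So $\hat V$ is constant, and by Lemma B.2(a) the derivative also vanishes in direction $G$. This contradicts error $o(t)$ on the last instance. ∎

## B Supporting lemmas

**Lemma B.1 (Regularity).** *The optimal policy, value function and occupancy measure are smooth in $(P,r)$. They extend smoothly, preserving (1) and (2), to matrices with unit row sums near the set of kernels. On the set of instances they are bounded and Lipschitz, the policy is bounded away from zero, and $\operatorname{gap}\asymp\operatorname{err}^2$. For arbitrary kernels and policies, the occupancy measures satisfy*
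$$
\|\pi'-\pi\|\lesssim\|\mu'-\mu\|\lesssim\|\pi'-\pi\|+\|P'-P\|.
$$

*Proof.* The soft Bellman operator is a sup-norm contraction whenever the rows of $P$ have norm below $1/\gamma$. Its derivative is $\gamma P^\pi$, where $P^\pi$ is the induced state transition matrix, so the implicit function theorem gives smoothness.

The state occupancy is $\nu=(1-\gamma)(I-\gamma P^\pi)^{-\top}\nu_0$, which is smooth in $(P,\pi)$. For kernels, $\nu\ge(1-\gamma)\nu_0>0$. Compactness and $\mu=\nu\pi$ give the uniform bounds and the displayed inequalities.

Finally, [18, Lemma 26] states that
$$
\operatorname{gap}(\hat r)=\frac\tau{1-\gamma}\sum_s\nu^E(s)\operatorname{KL}\big(\pi^E(\cdot|s)\,\|\,\pi_{P,\hat r}(\cdot|s)\big),
$$
where $\nu^E$ is the expert's state occupancy. Pinsker's inequality and $\operatorname{KL}\le\chi^2$ give $\operatorname{gap}\asymp\operatorname{err}^2$. ∎

**Lemma B.2 (Derivatives).** *Along a smooth curve $(P,r)$, the function $g=\tau\log\pi_{P,r}$ satisfies*
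$$
\dot g=\dot r+\gamma\dot PV-B_P\dot V. \tag{15}
$$
*Moreover:*

*(a) $\dot\pi=0$ if and only if $\dot r+\gamma\dot PV\in\operatorname{im}B_P$.*

*(b) If $\dot P=0$ and $\dot r\notin\operatorname{im}B_P$, then $\langle\dot r,\dot\mu\rangle>0$.*

*Proof.* Differentiating (1) gives (15), and normalization gives $\sum_a\pi(a|s)\dot g(s,a)=0$. If $\dot g=B_Pu$, averaging over actions yields $(I-\gamma P^\pi)u=0$, so $\dot g=0$. Together with (15), this proves (a).

For (b), we have $B_P^\top\dot\mu=0$ and $\dot\mu=\dot\nu\pi+\mu\dot g/\tau$. Hence $\langle\dot r,\dot\mu\rangle=\langle\dot g,\dot\mu\rangle=\tau^{-1}\sum_z\mu(z)\dot g(z)^2$, which is positive by (a). ∎

**Lemma B.3 (Hellinger perturbations).** *With $h=h(P,P')$, we have $\|P'-P\|\lesssim h$ and*
$$
\|(P'-P)f\|_\infty\le2h\sqrt{\operatorname{Var}_P(f)}+2h^2\|f\|_\infty .
$$

*Proof.* For corresponding rows $q,q'$, write $q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$. Cauchy–Schwarz gives the first bound. Pairing the identity with $f-\langle q,f\rangle\mathbf 1$ and applying Cauchy–Schwarz gives the second. ∎

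The next lemma is an elementary form of Hoffman's error bound [15]. We apply it with $\ell_1$-distances to subspaces and to finite unions of polytopes, which are piecewise affine.

**Lemma B.4 (Polyhedral error bound).** *Let $f,g\ge0$ be continuous piecewise affine functions on a finite union of polytopes. If $g$ vanishes wherever $f$ does, then $g\le Cf$ for some constant $C$.*

*Proof.* Cover the domain by finitely many polytopes on which both functions are affine. Some $C$ works at all their vertices, and hence at all convex combinations of the vertices of each polytope. ∎

**Lemma B.5 (Variance on a face).** *Let $F$ be the set of kernels whose row $z$ is supported on a given set $\mathcal S_z$. Suppose $\operatorname{Var}_P(v)=0$ for all $P\in F$ and $v\in K(P)$. Then for every $R$ there is a constant $C$ such that*
$$
\operatorname{Var}_P(v)\le C\operatorname{dist}(B_Pv,U)\qquad\text{for all }P\in F,\ \|v\|_\infty\le R.
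$$

*Proof.* Let $m_z(v)$ and $M_z(v)$ be the minimum and maximum of $v$ on $\mathcal S_z$. The pairs $(v,y)$ with $\|v\|_\infty\le R$ and $m_z(v)\le y_z\le M_z(v)$ form a finite union of polytopes. On it, define
$$
f=\operatorname{dist}(Ev-\gamma y,U),\qquad g=\sum_z\min\{y_z-m_z(v),\,M_z(v)-y_z\}.
$$
Every such pair has $y=Pv$ for a kernel $P\in F$ whose rows use only a minimizer and a maximizer of $v$ on $\mathcal S_z$. If $f=0$, then $v\in K(P)$, so $\operatorname{Var}_P(v)=0$ and $g=0$. Lemma B.4 gives $g\le C'f$.

Now take any $P\in F$ and set $y=Pv$. A random variable in $[m,M]$ with mean $y_z$ has variance at most $(M-y_z)(y_z-m)$. Therefore $\operatorname{Var}_P(v)\le2Rg\le2RC'\operatorname{dist}(B_Pv,U)$. ∎
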